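\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Simultaneous Mode, State and Input List Observers for Systems without an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multiple-model set-valued observer returns a union of sets, one for each attack hypothesis that it cannot eliminate. When half of the sensors or more may be attacked, false hypotheses can survive forever, and there are combinatorially many candidates. We determine how many sets are really needed when at most $s$ channels, fixed over time, are attacked.

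For sensor attacks on a linear system whose eigenvalues have geometric multiplicity one and whose security index is $\delta>s$, exactly $\lfloor\delta/(\delta-s)\rfloor$ balls of radius proportional to the noise are needed in the worst case, and we compute them in polynomial time. For joint sensor and actuator attacks, consider any linear plant with $p$ arbitrary disturbances, an input matrix of full column rank, no feedthrough and largest geometric multiplicity $g$. For almost every choice of $l$ sensors, $\lfloor(\kappa-1)/(\kappa-s)\rfloor$ balls suffice whenever $1\le s<\kappa=l-p-g$, and some plants need this many. Thus the classical tolerable fraction $1/2$ becomes $L/(L+1)$ for a list of $L$ estimates. Both upper bounds persist under sufficiently small Lipschitz nonlinearities. We also prove a bound of the same form for generic nonlinear systems with feedthrough, with zero noise or with small noise on compact sets.
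\end{abstract}

\begin{keyword}
Mode estimation\sep Set-valued observers\sep Resilient estimation\sep List decoding\sep Nonlinear systems
\end{keyword}
\end{frontmatter}

\section{Introduction}
An attack on a cyber-physical system can be modeled by a hidden mode, which specifies the compromised sensors and actuators, and an unknown input, which specifies the injected signals. For such models, Khajenejad and Yong \cite{KY,KY19} run one set-valued observer per mode, discard the modes that contradict the data, and return the union of the remaining estimates. They also ask when all false modes are eventually discarded. If half of the sensors can be attacked, no observer achieves this in the worst case. The union still contains the true state, however, and it can still be used for monitoring and safe control if it has few pieces. This paper asks how many pieces it must have.

\emph{Literature review.} Unique reconstruction under sparse attacks is well understood for linear systems \cite{Pasq,Fawzi,Show,Tang}. It is possible when $2s<\delta$, where $s$ is the number of attacked channels and the security index $\delta$ is the size of the smallest undetectable attack. Bounded noise, nonlinear dynamics and switching attacks are treated in \cite{Nak,Chong,YZF}. Reconstruction under sensor attacks is NP-hard in general, but it can be done by majority voting when all eigenvalues have geometric multiplicity one \cite{Mao}.

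The closest work on the range $\delta/2\le s<\delta$ is by Tan, Ong, Tabuada and Ames. For $s$ attacks on $l$ sensors, they describe the plausible states by enumerating sensor subsets \cite{Tan1}, which gives up to $\binom ls$ candidates. In \cite{Tan2} they vote separately in each eigenspace, and the number of combinations of these votes can be exponential in the number of eigenspaces. We are not aware of an earlier determination of the worst-case number of plausible states, or of a bound that is independent of the number of vulnerable actuators.

In coding theory, returning a short list is called list decoding \cite{Gur}. For sensor attacks, the general Johnson bound covers only $s<l-\sqrt{l(l-\delta)}$. The fraction $L/(L+1)$ appears in the generalized Singleton bound \cite{ST}, which is attained by generic codes \cite{BGM} and, in a relaxed form, by codes from subspace designs \cite{CZ}. The result for generic codes does not transfer directly to systems with unknown inputs. Such a system defines one code at each complex frequency, the attacker chooses the frequency, and this family of codes passes through non-generic ones, for instance at transmission zeros.

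\emph{Contributions.} Let $L(s)$ be the least number of balls, of radius proportional to the noise bound, that always cover the state trajectories compatible with a window of data. We prove the following.
\begin{enumerate}[(i)]
\item Every linear system with $s<\delta$ has $L(s)\ge\lfloor\delta/(\delta-s)\rfloor$. Equality holds for systems without unknown inputs whose eigenvalues have geometric multiplicity one, and for controllable systems with one unknown input channel (Theorem~\ref{thm:exact}). In the first case, $l$ single-sensor observers and a polynomial-time mode observer attain this value (Theorem~\ref{thm:alg}).
\item For every linear plant with an input matrix of full column rank and no feedthrough, and for almost every output matrix, $L(s)\le\lfloor(\kappa-1)/(\kappa-s)\rfloor$ under $1\le s<\kappa$ sensor and actuator attacks. Here $\kappa=l-p-g$, where $p$ is the number of arbitrary disturbances and $g$ is the largest geometric multiplicity. Neither the bound nor the range of $s$ can be improved over this class (Theorem~\ref{thm:generic}).
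\item The upper bounds in (i) and (ii) survive sufficiently small Lipschitz nonlinearities, and also bounded nonlinearities at the price of a larger radius. For almost every polynomial perturbation of an arbitrary $C^1$ system with feedthrough, a bound of the same form holds for the state and input in the middle of a window, with zero noise or with small noise on compact sets (Theorem~\ref{thm:nl}).
\end{enumerate}

The main technical step is Lemma~\ref{lem:gen}, which controls all frequencies at once. For one fixed frequency it is a version of the known theorem on generic codes \cite{BGM}, and it is in the spirit of Mather's theorem on generic projections \cite{Mather}. Passing to a minimal bad family (Lemma~\ref{lem:comb}) is a standard device in list decoding \cite{BGM,AGL,CZ}. Our splitting procedure is related to the decoding trees of \cite{GGR} and the multifilter of \cite{DKS}. Polynomial perturbations are borrowed from \cite{SYC}; see \cite{AV} for generic observability with known inputs.

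\emph{Notation.} $\|\cdot\|$ is the Euclidean norm, and $\|x_{0:T}\|\triangleq\max_k\|x_k\|$ for $x_{0:T}=(x_0,\dots,x_T)$. Balls are closed. $C_i$ is the $i$-th row of $C$, $M^\dagger$ is the pseudoinverse of $M$, and $\top$ denotes transposition without conjugation. $\mathbb C^K$ is the space of vectors supported in the index set $K$. For an indexed family of sets $(q_j)$, in which repetitions are allowed, $q_J\triangleq\bigcap_{j\in J}q_j$. A matrix is \emph{cyclic} if each of its eigenvalues has geometric multiplicity one.

\section{Problem Statement}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,d_k)+w_k,\qquad y_k=h(x_k,d_k)+e_k+v_k,
\end{equation}
with state $x_k\in\mathbb R^n$, output $y_k\in\mathbb R^l$, unknown inputs $d_k\in\mathbb R^{p+m}$ and $e_k\in\mathbb R^l$, and noise satisfying $\|w_k\|,\|v_k\|\le\eta$. The first $p$ entries of $d_k$ are disturbances that may always be present. Its other $m$ entries (actuators) and the $l$ entries of $e_k$ (sensors) are the \emph{vulnerable channels}. A pair $(d,e)$ is \emph{allowed in} a set $q$ of vulnerable channels if it vanishes on all vulnerable channels outside $q$. A \emph{mode} is such a set with $|q|\le s$.

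\begin{assumption}\label{as:1}
There is a mode $q^*$, constant over time, in which every $(d_k,e_k)$ is allowed. No other information about $d_k$, $e_k$ or $x_0$ is available.
\end{assumption}

Except in Section~\ref{sec:nl}, we also assume the following.

\begin{assumption}\label{as:2}
$f(x,d)=Ax+\phi(x)+Gd$ and $h(x,d)=Cx$, where $G$ has full column rank and $\|\phi(x)-\phi(x')\|\le\varepsilon\|x-x'\|+\beta$ for all $x,x'$.
\end{assumption}

The system is \emph{linear} if $\phi=0$. Lipschitz nonlinearities correspond to $\beta=0$, and bounded ones, such as those in the example of \cite{KY}, to $\varepsilon=0$. A nonlinearity that enters through the $p$ disturbance channels can be absorbed into $d_k$ and needs no bound.

Given $y=y_{0:T}$, let $\mathcal X_T^q(y)$ be the set of trajectories $x_{0:T}$ that satisfy \eqref{eq:sys} for some admissible noise and some inputs allowed in $q$. Mode $q$ \emph{survives} if this set is nonempty. Every correct set-valued observer based on these data must contain $\mathcal X_T(y)\triangleq\bigcup_{|q|\le s}\mathcal X^q_T(y)$. By time invariance, all statements below apply to a sliding window.

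\begin{definition}[List Size]
The \emph{list size} $L(s)$ of a linear system is the least $L$ for which there are $T\ge1$ and $c$ such that, for all $\eta\ge0$ and all $y$, the set $\mathcal X_T(y)$ is covered by $L$ balls of radius $c\eta$. If there is no such $L$, then $L(s)=\infty$.

A bound $L(s)\le L$ is \emph{robust} if there are $c,\varepsilon_0>0$, depending only on $(A,G,C,s)$, such that for every $\phi$ with $\varepsilon\le\varepsilon_0$, and all $\eta$ and $y$, the set $\mathcal X_{Ln}(y)$ is covered by $L$ balls of radius $c(\eta+\beta)$.
\end{definition}

\begin{remark}
A list of trajectories also gives a list of inputs and modes. Indeed,
\[
e_k=y_k-Cx_k-v_k,\qquad d_k=G^\dagger(x_{k+1}-Ax_k-\phi(x_k)-w_k),
\]
so a ball of trajectories of radius $r$ gives a ball of inputs of radius $O(r+\eta+\beta)$. If $\eta=0$ and there are at most $L$ compatible trajectories, then each determines its attacked channels. The surviving modes are then exactly those that contain one of at most $L$ sets.
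\end{remark}

Put $M_\lambda\triangleq\lambda I-A$ for $\lambda\in\mathbb C$, and $M_\infty\triangleq I$.

\begin{definition}[Security Index]
The \emph{security index} $\delta$ is the least size of a set $q$ of vulnerable channels for which there are $\lambda\in\mathbb C\cup\{\infty\}$, $x\in\mathbb C^n\setminus\{0\}$ and a complex pair $(d,e)$ allowed in $q$ with $M_\lambda x=Gd$ and $Cx+e=0$.
\end{definition}

If $p=m=0$, then $\delta$ is the least number of nonzero entries of $Cx$ over the eigenvectors $x$ of $A$. In that case, $s<\delta$ means that the system remains observable after any $s$ sensors are removed.

\begin{problem}
Given system \eqref{eq:sys}, with no restriction of $s$ to a minority of the sensors:
\begin{enumerate}[(i)]
\item Design an observer that returns as few sets as possible without enumerating the modes.
\item Determine the list size under sensor and actuator attacks.
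\item Bound the number of surviving estimates for nonlinear dynamics.
\end{enumerate}
\end{problem}

\section{Proposed Observer Design}
In this section the system is linear, $p=m=0$, $A$ is cyclic and $s<\delta$. The design has the three parts of the architecture in \cite{KY}, but its bank has one observer per sensor instead of one per mode.

\subsection{Sensor-Matched Observers}
Let $z_1(x),\dots,z_{2n}(x)$ be the real and imaginary parts of the coordinates of $x\in\mathbb R^n$ in a Jordan basis of $A$.

\begin{lemma}\label{lem:votes}
There are a constant $\gamma$, sets $V_1,\dots,V_{2n}$ of at least $\delta$ sensors each, and linear functions $\hat z_{r,i}$ of the first $n$ readings of sensor $i\in V_r$, such that
\[
|\hat z_{r,i}-z_r(x_0)|\le\gamma\eta\quad\text{whenever }x_{0:n}\in\mathcal X^q_n(y)\text{ and }i\in V_r\setminus q.
\]
\end{lemma}
\begin{proof}
Let $b$ be the eigenvector of the Jordan block to which $z_r$ belongs, and let $V_r=\{i:C_ib\ne0\}$. Then $|V_r|\ge\delta$.

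For $i\in V_r$, the unobservable subspace $\mathcal N_i\subseteq\mathbb C^n$ of $(A,C_i)$ is invariant. It is therefore the direct sum of its intersections with the generalized eigenspaces. Its intersection with the generalized eigenspace of $b$ is zero, since otherwise it would contain an eigenvector, which by cyclicity is a multiple of $b$. Hence the coordinates of this block vanish on $\mathcal N_i$, and are linear combinations of $C_i,C_iA,\dots,C_iA^{n-1}$. Apply the same combinations to the readings of sensor $i$ and take real and imaginary parts. For $i\notin q$, the error is a fixed linear function of the noise.
\end{proof}

We call $\hat z_{r,i}$ the \emph{vote} of sensor $i$ on coordinate $r$. Its coefficients and $\gamma$ are computed offline.

\subsection{Mode Observer}
The mode observer maintains a list of sets of accused sensors. A \emph{gap} for such a set $q$ is a coordinate $r$ together with a partition of $V_r\setminus q$ into nonempty sets $B_-$ and $B_+$ such that
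\[
\min_{i\in B_+}\hat z_{r,i}-\max_{i\in B_-}\hat z_{r,i}>2\gamma\eta .
\]
One side of a gap must consist entirely of attacked sensors. Since we cannot tell which, we keep both possibilities.

\subsection{Global Fusion Observer}
When no gaps remain, each set in the list gives one estimate, as summarized in Algorithm~\ref{alg}.

\begin{algorithm}[h]\small
\caption{Simultaneous Mode and State List Estimation}\label{alg}
\begin{algorithmic}[1]
\State Compute the votes and set $\mathcal L=(\emptyset)$;
\While{some $q\in\mathcal L$ has a gap $(r,B_-,B_+)$}
\State Replace $q$ by those of $q\cup B_-$ and $q\cup B_+$ that have size at most $s$;
\EndWhile
\For{$q\in\mathcal L$}
\State Let $\hat z^q_r$ be the midpoint of the extreme votes of $V_r\setminus q$, for each $r$;
\State Let $\hat x^q$ be the real part of the vector with Jordan coordinates given by $\hat z^q$;
\EndFor
\end{algorithmic}
\end{algorithm}

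\begin{theorem}[Polynomial-Time List Observer]\label{thm:alg}
Suppose that the system is linear, $p=m=0$, $A$ is cyclic and $s<\delta$. Then Algorithm~\ref{alg} uses $O(n^2l+nl^3)$ arithmetic operations and comparisons, and returns at most $\lfloor\delta/(\delta-s)\rfloor$ sets.

Moreover, there is $c=c(A,C)$ with the following property. For every mode $q^*$ and every $x_{0:n}\in\mathcal X_n^{q^*}(y)$, some $q\in\mathcal L$ satisfies
\[
q\subseteq q^*\quad\text{and}\quad\|x_k-A^k\hat x^q\|\le c\eta\quad(0\le k\le n).
\]
\end{theorem}
\begin{proof}
\emph{Size.} Give the set $q$ the weight $\delta-|q|$. At a gap,
\[
|B_-|+|B_+|=|V_r\setminus q|\ge\delta-|q|.
\]
The two new sets therefore have total weight $2(\delta-|q|)-|B_-|-|B_+|\le\delta-|q|$. If only one of them is kept, its weight is less than that of $q$. So the total weight of $\mathcal L$ never exceeds its initial value $\delta$. Every member has weight at least $\delta-s$, which gives the bound.

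\emph{Correctness.} The list always contains a subset of $q^*$. This is true initially. If $q\subseteq q^*$ has a gap, then one of $B_-,B_+$ lies in $q^*$, because votes from outside $q^*$ differ by at most $2\gamma\eta$. The corresponding new set lies in $q^*$ and is kept.

At termination, take $q\subseteq q^*$ in the list and fix $r$. Consecutive votes of $V_r\setminus q$ differ by at most $2\gamma\eta$, so all of them are within $(l-1)\gamma\eta$ of $\hat z_r^q$. Since $|V_r|>s$, one of these votes comes from outside $q^*$. Hence $|\hat z^q_r-z_r(x_0)|\le l\gamma\eta$. Changing basis and propagating over $n$ steps gives the estimate.

\emph{Cost.} The sets that ever enter the list form a tree of depth at most $s$. By the weight inequality, each level has at most $\delta\le l$ sets. Once the votes are sorted, looking for a gap costs $O(nl)$ per set. The votes and the centers cost $O(n^2l)$.
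\end{proof}

\section{List Observability}
We now show that the list in Theorem~\ref{thm:alg} is as short as possible in the worst case. We also include actuator attacks, disturbances and nonlinearities.

\subsection{Reduction to a Single Frequency}
\begin{definition}[Rigid Family]
Let $(q_1,\dots,q_\ell)$ be a family of $\ell\ge2$ modes, and let $\lambda\in\mathbb C\cup\{\infty\}$. A \emph{$\lambda$-solution} is a complex tuple $(x_j,d_j,e_j)_{j=1}^\ell$, with $(d_j,e_j)$ allowed in $q_j$, such that
\[
M_\lambda x_j-Gd_j\quad\text{and}\quad Cx_j+e_j\quad\text{do not depend on }j.
\]
It is \emph{separated} if the $x_j$ are pairwise distinct. The family is \emph{rigid} if, for every $\lambda$, every $\lambda$-solution has $x_1=\dots=x_\ell$.
\end{definition}

\begin{lemma}\label{lem:rigid}
Let $(q_1,\dots,q_\ell)$ be rigid and $T\ge(\ell-1)n$. There is $\gamma>0$, independent of $\phi$, $\eta$ and $y$, such that if $\varepsilon\le1/(2\gamma)$ and $x^j\in\mathcal X_T^{q_j}(y)$ for all $j$, then
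\[
\max_j\|x^j-x^1\|\le2\gamma(2\eta+\beta).
\]
\end{lemma}
\begin{proof}
A bar denotes the block diagonal matrix with $\ell-1$ copies of a matrix. As $(d_j,e_j)$ ranges over the real pairs allowed in $q_j$, the vectors $(G(d_j-d_1))_{j\ge2}$ and $(e_j-e_1)_{j\ge2}$ range independently over two subspaces. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto their orthogonal complements. Rigidity says that, for all $\lambda$ and all complex $\xi$,
\begin{equation}\label{eq:pbh}
\Pi_1\bar M_\lambda\xi=0,\quad\Pi_2\bar C\xi=0\quad\Longrightarrow\quad\xi=0.
\end{equation}

We claim that the linear map
\[
\Psi(\xi_{0:T})=\Big(\big(\Pi_1(\xi_{k+1}-\bar A\xi_k)\big)_{k<T},\ \big(\Pi_2\bar C\xi_k\big)_{k\le T}\Big)
\]
is injective. By \eqref{eq:pbh} at $\lambda=\infty$, there are matrices with $R_1\Pi_1+R_2\Pi_2\bar C=I$. Put
\[
F=R_1\Pi_1\bar A,\qquad O=\begin{bmatrix}\Pi_1(F-\bar A)\\ \Pi_2\bar C\end{bmatrix}.
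\]
If $\Psi(\xi_{0:T})=0$, then $\xi_{k+1}=F\xi_k$ and $O\xi_k=0$ for $k<T$. By \eqref{eq:pbh} at finite $\lambda$, no eigenvector of $F$ lies in $\ker O$, so $(F,O)$ is observable. Since $T\ge(\ell-1)n$, we get $\xi_0=0$, and the claim follows.

Now take $\xi_k=(x_k^j-x_k^1)_{j\ge2}$ and $\Delta=\max_j\|x^j-x^1\|$. The projectors remove the unknown inputs. The entries of $\Psi(\xi_{0:T})$ are thus projections of
\[
\big(\phi(x^j_k)-\phi(x_k^1)+w_k^j-w_k^1\big)_{j\ge2}\quad\text{and}\quad\big(v_k^1-v_k^j\big)_{j\ge2}.
\]
A left inverse of $\Psi$ gives $\Delta\le\gamma(2\eta+\beta+\varepsilon\Delta)$ for a constant $\gamma$, and the result follows.
\end{proof}

Fix an integer $\kappa$ and $\theta\in\{0,1\}$. We call a family of sets $(q_j)_{j\in J}$ \emph{crowded} if $|J|\ge2$ and
\begin{equation}\label{eq:crowd}
\sum_{j\in J}(\kappa-|q_j|)>\kappa-|q_J|-\theta.
\end{equation}
Thus a family of $\ell\ge2$ sets is not crowded exactly when
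\begin{equation}\label{eq:notcrowd}
\sum_{j\in J}|q_j|\ge(\ell-1)\kappa+|q_J|+\theta.
\end{equation}

\begin{lemma}\label{lem:comb}
Let $\theta\le s<\kappa$ and $L=\lfloor(\kappa-\theta)/(\kappa-s)\rfloor$. Every family of $L+1$ sets of size at most $s$ has a subfamily $(q_j)_{j\in J}$, $|J|\ge2$, with the following property: for every partition of $J$ into $t\ge2$ nonempty parts $I_1,\dots,I_t$, the family $(q_{I_1},\dots,q_{I_t})$ is crowded.
\end{lemma}
\begin{proof}
We have $L\ge1$ and $(L+1)(\kappa-s)>\kappa-\theta$, so the whole family is crowded. Let $J$ index a minimal crowded subfamily. Every nonempty $I\subsetneq J$ satisfies $\sum_{j\in I}(\kappa-|q_j|)\le\kappa-|q_I|$. This is an equality if $|I|=1$, and it follows from minimality otherwise. Summing over the parts gives
\[
\sum_{u=1}^t(\kappa-|q_{I_u}|)\ge\sum_{j\in J}(\kappa-|q_j|)>\kappa-|q_J|-\theta .
\]
Since $\bigcap_uq_{I_u}=q_J$, this is \eqref{eq:crowd}.
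\end{proof}

\begin{proposition}\label{prop:transfer}
Let $\theta\le s<\kappa$ and $L=\lfloor(\kappa-\theta)/(\kappa-s)\rfloor$. Suppose that \eqref{eq:notcrowd} holds for every family of $2\le\ell\le L+1$ modes that has a separated $\lambda$-solution for some $\lambda$. Then $L(s)\le L$, and this bound is robust.
\end{proposition}
\begin{proof}
Given $L+1$ modes, choose $J$ by Lemma~\ref{lem:comb}. We claim that this subfamily is rigid. Otherwise, take a $\lambda$-solution whose $x_j$ are not all equal, and partition $J$ according to the value of $x_j$. Within a part $I$, the pairs $(d_j,e_j)$ coincide, because $G$ has full column rank. Their common value is therefore allowed in the mode $q_I$. Choosing one index from each part gives a separated $\lambda$-solution of a crowded family, which is a contradiction.

Apply Lemma~\ref{lem:rigid} with $T=Ln$, and let $\gamma$ be the largest constant over the finitely many rigid families of at most $L+1$ modes. If $\varepsilon\le1/(2\gamma)$, then among any $L+1$ elements of $\mathcal X_T(y)$, two are within $r=2\gamma(2\eta+\beta)$ of each other. A maximal subset with pairwise distances greater than $r$ thus has at most $L$ elements. The balls of radius $r$ around them cover $\mathcal X_T(y)$.
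\end{proof}

\subsection{Exact List Size}
\begin{theorem}[Exact List Size]\label{thm:exact}
Under Assumptions \ref{as:1} and \ref{as:2}, the following hold.
\begin{enumerate}[(a)]
\item Every linear system has $L(s)=\infty$ if $s\ge\delta$, and $L(s)\ge\lfloor\delta/(\delta-s)\rfloor$ if $s<\delta$.
\item Suppose that either $p+m=0$ and $A$ is cyclic, or $p+m=1$ and $(A,G)$ is controllable. Then, for every $C$ and every $s<\delta$,
\[
L(s)=\Big\lfloor\frac{\delta}{\delta-s}\Big\rfloor,
\]
and the upper bound is robust.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let a set $U$ of size $\delta$ and a tuple $(\lambda,x,d,e)$ realize the security index, and fix $T\ge1$. For finite $\lambda$, consider the signals $\lambda^k(x,d,e)$, with $0^0=1$. For $\lambda=\infty$, take $x_T=x$, $d_{T-1}=d$, $e_T=e$, and all other values zero. In both cases the noise-free equations hold with zero output. Taking real or imaginary parts gives a nonzero real trajectory $z$ with zero output, driven by an input sequence $a$ allowed in $U$.

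If $s\ge\delta$, all multiples of $z$ are compatible with $y=0$ and $\eta=0$. Hence $L(s)=\infty$.

If $s<\delta$, choose $\ell=\lfloor\delta/(\delta-s)\rfloor$ disjoint subsets $U_1,\dots,U_\ell$ of $U$, each of size $\delta-s$. Let $\bar a$ equal $-ja$ on the channels of $U_j$, and zero on all other channels. Let $\bar x$ and $y$ be the noise-free response to $\bar a$ from the zero state. For $j=1,\dots,\ell$, the trajectory $\bar x+jz$ with input $\bar a+ja$ produces the same output $y$. This input is allowed in $U\setminus U_j$, which has size $s$. So $\mathcal X_T(y)$ has at least $\ell$ elements at $\eta=0$.

(b) In both cases, the space $\{x:M_\lambda x\in\operatorname{im}G\}$ has dimension at most one for every $\lambda$. For finite $\lambda$ in the second case, this follows from $\operatorname{rk}[M_\lambda\ \ G]=n$. A separated $\lambda$-solution therefore has the form
\[
(x_j,d_j,e_j)=(x_1,d_1,e_1)+t_j(x,d,e),
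\]
with distinct scalars $t_j$, where $x\ne0$, $M_\lambda x=Gd$ and $Cx+e=0$.

Let $U$ be the set of vulnerable channels on which $(d,e)$ is nonzero, so that $|U|\ge\delta$. On each channel of $U$, at most one of the pairs $(d_j,e_j)$ vanishes. That channel thus belongs to at least $\ell-1$ of the modes. With $J=\{1,\dots,\ell\}$,
\[
\sum_j|q_j|\ge\ell|q_J|+(\ell-1)|U\setminus q_J|\ge|q_J|+(\ell-1)\delta.
\]
Now apply Proposition~\ref{prop:transfer} with $\kappa=\delta$ and $\theta=0$.
\end{proof}

\begin{remark}
The trajectories in part (a) can be scaled to be arbitrarily far apart, so no larger uniform radius permits a shorter list. If $\lambda\ne0$, they can be chosen to differ at time $T$. The lower bound then applies even if only the current state is estimated.
\end{remark}

\subsection{Arbitrary Linear Plants with Generic Sensors}
With several input channels, the solution space at one frequency is no longer a line. The next lemma replaces the count in the preceding proof. It shows that the attacker's freedom to choose $\lambda$ costs at most one sensor.

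\begin{lemma}\label{lem:gen}
Let $\Lambda\subseteq\mathbb C$ be a single point $(\nu=0)$ or a cofinite set $(\nu=1)$. Let $R(\lambda)\in\mathbb C^{n\times r}$ be rational with no poles in $\Lambda$. For $j=1,\dots,\ell$, with $\ell\ge2$, let $K_j\subseteq\{1,\dots,r\}$ and $S_j\subseteq\{1,\dots,l\}$.

Let $\mathcal B$ be the set of $C\in\mathbb C^{l\times n}$ for which there are $\lambda\in\Lambda$, $z_j\in\mathbb C^{K_j}$ and $e_j\in\mathbb C^{S_j}$ such that the vectors $R(\lambda)z_j$ are pairwise distinct and $CR(\lambda)z_j+e_j$ does not depend on $j$. Then either $\mathcal B$ lies in a proper algebraic subset of $\mathbb C^{l\times n}$, or
\begin{equation}\label{eq:count}
\sum_j\big(|K_j|+|S_j|\big)\ge(\ell-1)(l-\nu)+\Big|\bigcap_jK_j\Big|+\Big|\bigcap_jS_j\Big|+1.
\end{equation}
\end{lemma}
\begin{proof}
The tuples $(C,\lambda,z,e)$ in the statement form a quasi-affine variety. Suppose that $\mathcal B$ lies in no proper algebraic subset. Then some irreducible component projects dominantly to $\mathbb C^{l\times n}$. A dominant morphism of complex varieties has a surjective differential at some smooth point \cite[Lemma III.10.5]{Hart}. Fix such a point, and write $R=R(\lambda)$ and $x_j=Rz_j$.

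Surjectivity and differentiation of the defining equations show that, for every matrix $\dot C$, there are $\dot\lambda$, $\dot z_j\in\mathbb C^{K_j}$ and $\dot e_j\in\mathbb C^{S_j}$ such that
\begin{equation}\label{eq:lin}
\dot Cx_j+\dot\lambda\,CR'(\lambda)z_j+CR\dot z_j+\dot e_j\quad\text{does not depend on }j.
\end{equation}
Here $\dot\lambda=0$ if $\nu=0$.

Let $\Phi$ be the linear map that sends $(\dot z_j,\dot e_j)_j\in\prod_j(\mathbb C^{K_j}\times\mathbb C^{S_j})$ to the class of $(CR\dot z_j+\dot e_j)_j$ in $(\mathbb C^l)^\ell$ modulo constant tuples. The annihilator of its image is
\[
\Sigma=\Big\{(\omega_j)_j:\ \sum_j\omega_j=0,\ \ \omega_j^\top\big(CR\,\mathbb C^{K_j}+\mathbb C^{S_j}\big)=0\ \text{for all }j\Big\}.
\]
We will show that $\dim\Sigma\le(\ell-1)\nu$.

Define the linear form $\alpha(\omega)=\sum_j\omega_j^\top CR'(\lambda)z_j$ if $\nu=1$, and $\alpha=0$ if $\nu=0$. Pairing \eqref{eq:lin} with $\omega\in\Sigma$ gives $\sum_j\omega_j^\top\dot Cx_j=-\dot\lambda\,\alpha(\omega)$. Since $\dot C$ is arbitrary,
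\begin{equation}\label{eq:moment}
\omega\in\Sigma,\quad\alpha(\omega)=0\quad\Longrightarrow\quad\sum_j\omega_jx_j^\top=0.
\end{equation}
Choose $b\in\mathbb C^n$ such that the numbers $t_j=x_j^\top b$ are distinct, and let $D\omega=(t_j\omega_j)_j$. The second condition defining $\Sigma$ is preserved by $D$. Multiplying \eqref{eq:moment} by $b$ gives the first condition for $D\omega$. Hence
\[
D(\Sigma\cap\ker\alpha)\subseteq\Sigma .
\]

Let $\Sigma_u=\{\omega:\omega,D\omega,\dots,D^u\omega\in\Sigma\}$, so that $\Sigma_0=\Sigma$. The space $\Sigma_{u+1}$ contains $\{\omega\in\Sigma_u:\alpha(D^u\omega)=0\}$, and therefore has codimension at most $\nu$ in $\Sigma_u$. If $\omega\in\Sigma_{\ell-1}$, then $\sum_jt_j^u\omega_j=0$ for $u=0,\dots,\ell-1$. This is a nonsingular Vandermonde system, so $\omega=0$. Thus $\dim\Sigma\le(\ell-1)\nu$, which means that
\[
\operatorname{rk}\Phi\ge(\ell-1)(l-\nu).
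\]
The kernel of $\Phi$ contains the constant tuples, which form a space of dimension $|\bigcap_jK_j|+|\bigcap_jS_j|$. It also contains the nonconstant tuple $(z_j,e_j)_j$. The rank-nullity theorem now gives \eqref{eq:count}.
\end{proof}

\begin{theorem}[Sensor and Actuator Attacks]\label{thm:generic}
Let $g$ be the largest geometric multiplicity of an eigenvalue of $A$, and let $\kappa=l-p-g$. Under Assumptions \ref{as:1} and \ref{as:2}, the following hold.
\begin{enumerate}[(a)]
\item For every $(A,G)$, every $C$ outside a proper algebraic subset of $\mathbb R^{l\times n}$, and $1\le s<\kappa$,
\begin{equation}\label{eq:main}
L(s)\le\Big\lfloor\frac{\kappa-1}{\kappa-s}\Big\rfloor,
\end{equation}
and this bound is robust.
\item Given $l$, $p$ and $g$ with $\kappa\ge1$, and any $m\ge\kappa^2$, there is a plant $(A,G)$ with these parameters such that, for almost every $C$, equality holds in \eqref{eq:main} for all $1\le s<\kappa$, and $L(\kappa)\ge\binom m\kappa$.
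\end{enumerate}
\end{theorem}
\begin{proof}
(a) We verify the hypothesis of Proposition~\ref{prop:transfer} with $\theta=1$. Consider a separated $\lambda$-solution of a family $(q_j)_{j\in J}$, where $J=\{1,\dots,\ell\}$ and $2\le\ell\le\kappa$.

Suppose first that $\lambda$ is finite and is not an eigenvalue of $A$. Let $\Lambda$ be the set of all such numbers, and put $R(\lambda)=M_\lambda^{-1}G$, $z_j=d_j$, $\nu=1$ and $g'=0$.

Suppose next that $\lambda$ is an eigenvalue or $\infty$. Let the $g'\le g$ columns of $V$ be a basis of $\ker M_\lambda$. Since $M_\lambda(x_j-x_1)=G(d_j-d_1)$, there are vectors $\zeta_j$ with
\[
x_j-x_1=M_\lambda^\dagger G(d_j-d_1)+V\zeta_j .
\]
Use the constant matrix $R=[M_\lambda^\dagger G\ \ V]$, with $z_j=(d_j,\zeta_j)$ and $\nu=0$.

In both cases, $Rz_j-x_j$ does not depend on $j$. So the $Rz_j$ are distinct and $CRz_j+e_j$ does not depend on $j$. Let $S_j$ be the sensors in $q_j$. Let $K_j$ consist of the actuators in $q_j$, the $p$ disturbance channels and the $g'$ coordinates of $\zeta_j$.

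Only finitely many choices of $(\Lambda,R,(K_j,S_j)_j)$ occur. Exclude the union of the corresponding proper algebraic subsets in Lemma~\ref{lem:gen}. This union meets $\mathbb R^{l\times n}$ in a proper real algebraic subset. For every other $C$, \eqref{eq:count} gives
\[
\sum_j|q_j|\ge(\ell-1)(l-p-g'-\nu)+|q_J|+1 .
\]
Since $g'+\nu\le g$, this implies \eqref{eq:notcrowd}.

(b) Take $n=g+p+m$ and
\[
A=\operatorname{diag}(I_g,2,3,\dots,p+m+1),\qquad G=\begin{bmatrix}0\\I_{p+m}\end{bmatrix}.
\]
Identify the last $m$ state coordinates with the actuators, and let $Z$ be the set of the first $g+p$ coordinates. If $q$ is a set of actuators, every real vector supported in $Z\cup q$ is a constant trajectory for an input allowed in $q$. For almost every $C$, any $l$ or fewer columns of $C$ are linearly independent. Fix such a $C$ for which (a) also holds.

Let $L$ be the right-hand side of \eqref{eq:main}. The case $L=1$ is immediate, so let $L\ge2$. Since $Ls\le m$, we can choose disjoint actuator sets $q_1,\dots,q_L$ of size $s$. The real tuples $(x_j)$ with $x_j$ supported in $Z\cup q_j$ and $Cx_1=\dots=Cx_L$ form a space of dimension at least
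\[
L(g+p+s)-(L-1)l=g+p+\kappa-L(\kappa-s)>g+p.
\]
The constant tuples in this space have dimension $g+p$, so there is a nonconstant one.

Its entries are pairwise distinct. Indeed, if $x_i=x_j$ with $i\ne j$, this vector is supported in $Z$. Then every $x_u-x_j$ lies in $\ker C$ and has at most $g+p+s<l$ nonzero entries, so it is zero and the tuple is constant. We have thus found $L$ distinct noise-free trajectories with the same output on every window.

For $s=\kappa$, each set $q$ of $\kappa$ actuators has $|Z\cup q|=l$, so it explains every constant output $y$. For $y$ outside finitely many hyperplanes, each of these solutions has support exactly $Z\cup q$. The $\binom m\kappa$ solutions are then distinct.
\end{proof}

The bound \eqref{eq:main} involves neither the order $n$ nor the number $m$ of vulnerable actuators. It is also close to optimal for each individual plant with small $g$.

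\begin{corollary}\label{cor}
Let $n>p$, $l\ge p$ and $L\ge1$. Under Assumptions \ref{as:1} and \ref{as:2}, for every plant $(A,G)$,
\begin{align*}
1\le s\le\tfrac{L}{L+1}(l-p-g)\quad&\Longrightarrow\quad L(s)\le L\ \text{ for almost every }C,\\
s\ge\tfrac{L}{L+1}(l-p)\quad&\Longrightarrow\quad L(s)>L\ \text{ for every }C.
\end{align*}
\end{corollary}
\begin{proof}
The first hypothesis gives $(L+1)(\kappa-s)\ge\kappa>0$, so the conclusion follows from \eqref{eq:main}.

For the second implication, by Theorem~\ref{thm:exact}(a) it suffices to show that $\delta\le l-p$. Choose $p$ sensors, and let the $n-p$ independent columns of $W$ lie in their common kernel. Let $\Pi\in\mathbb R^{(n-p)\times n}$ have as its kernel the span of the $p$ disturbance columns of $G$. Either $\Pi W$ is singular, or $\det(\Pi M_\lambda W)$ has degree $n-p\ge1$ and hence a root. So $\Pi M_\lambda W$ is singular for some $\lambda\in\mathbb C\cup\{\infty\}$. If $u\ne0$ is in its kernel, then $x=Wu$ shows that the other $l-p$ sensors form a set as in the definition of $\delta$.
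\end{proof}

\subsection{Generic Nonlinear Systems}\label{sec:nl}
We now drop Assumption~\ref{as:2}. In this subsection, a mode contains at most $s_a$ actuators and at most $s_e$ sensors, and the window is $-T\le k\le T$. The perturbations below act on both $f$ and $h$ as functions of $(x,d)$, so the perturbed system generally has feedthrough.

\begin{theorem}[Nonlinear Systems]\label{thm:nl}
Let $\bar p=p+s_a$ and suppose that $s_e<\kappa\triangleq l-2\bar p$. Put
\[
L=\Big\lfloor\frac{\kappa}{\kappa-s_e}\Big\rfloor,\qquad T=2n(L+1),\qquad N=(L+1)(2T+1).
\]
Let $(f_0,h_0):\mathbb R^{n+p+m}\to\mathbb R^{n+l}$ be any $C^1$ map, and let $\mathcal P$ be the space of polynomial maps of degree at most $N$ between these spaces. Under Assumption~\ref{as:1}, for almost every $\pi\in\mathcal P$, the system $(f,h)=(f_0,h_0)+\pi$ has the following properties.
\begin{enumerate}[(a)]
\item If $\eta=0$, every record $y_{-T:T}$ is compatible with at most $L$ values of $(x_0,d_0)$.
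\item Suppose that all $(x_k,d_k)$ are restricted to a given compact set. For each $r>0$ there is $\eta_0>0$ such that, for $\eta\le\eta_0$ and every record, the compatible values of $(x_0,d_0)$ are covered by $L$ balls of radius $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: excluding overdetermined patterns.} A \emph{pattern} consists of:
\begin{itemize}
\item a directed multigraph with $N_E\le N$ edges and $N_V$ vertices, none isolated;
\item for each edge, a coordinate subspace of $\mathbb R^{p+m}$ of dimension at most $\bar p$;
\item for each sensor $i$, a forest $\Gamma_i$ whose nodes are the edges of the multigraph.
\end{itemize}
Let $N_\Gamma$ be the total number of links in the forests, and let $\chi=N_V-N_E$.

Assign a state to each vertex and an input, in the prescribed subspace, to each edge. Each edge then has a point $z=(\text{state at its tail},\text{input})$. The assignment \emph{realizes} the pattern if these points are pairwise distinct, $f(z)$ is the state at the head of each edge, and $h_i$ agrees at the two ends of each link of $\Gamma_i$.

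The assignments with distinct points form an open set of dimension at most $nN_V+\bar pN_E$. Realization imposes $nN_E+N_\Gamma$ equations. Their derivative with respect to $\pi$ is surjective, because $\pi$ can take arbitrary values at $N_E\le N$ distinct points, and the differences along the links of a forest are independent. Hence the pairs (assignment, $\pi$) that solve them form a $C^1$ manifold of dimension at most $\dim\mathcal P+n\chi+\bar pN_E-N_\Gamma$. If this is less than $\dim\mathcal P$, its projection to $\mathcal P$ has measure zero. There are finitely many patterns. So, for almost every $\pi$, every realized pattern satisfies
\begin{equation}\label{eq:pattern}
N_\Gamma\le n\chi+\bar pN_E.
\end{equation}
Fix such a $\pi$.

\emph{Step 2: a well-connected subfamily.} Suppose that there are $L+1$ noise-free sequences $z^j_k=(x^j_k,d^j_k)$, each belonging to some mode, whose values $z_0^j$ are pairwise distinct. Let $q_j$ denote only the attacked sensors of the $j$-th mode, and suppose that
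\begin{equation}\label{eq:agree}
h_i(z_k^j)=h_i(z_k^{j'})\quad\text{for }i\notin q_j\cup q_{j'},\ |k|\le T.
\end{equation}
This holds if the sequences explain the same record, so (a) will follow from a contradiction.

Choose $J$ by Lemma~\ref{lem:comb}, with $s=s_e$ and $\theta=0$. For any partition of $J$ into nonempty parts $I$ and $I'$, inequality \eqref{eq:crowd} reads $|q_I\cup q_{I'}|<\kappa$. So at least $2\bar p+1$ sensors are unattacked both for some member of $I$ and for some member of $I'$.

\emph{Step 3: the pattern of this subfamily.} Let $[k_1,k_2]\subseteq[-T,T]$ be the maximal integer interval containing $0$ on which the points $z_k^j$, $j\in J$, are never all equal. Form the multigraph whose edges are the distinct points $z=(x,d)$ among these $z_k^j$, $k_1\le k\le k_2$, with $z$ leading from $x$ to $f(z)$. It is the union of $|J|$ directed walks of length $k_2-k_1+1$, and $2\le N_E\le N$. Let $\Gamma_i$ be a spanning forest of the graph that links two of these points when $h_i$ agrees on them. This is a realized pattern.

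For an edge $z=z_k^j$, apply Step 2 to $I=\{j'\in J:z_k^{j'}=z\}$, which is a nonempty proper subset of $J$. By \eqref{eq:agree}, $z$ is non-isolated in at least $2\bar p+1$ of the forests. Hence $2N_\Gamma\ge(2\bar p+1)N_E$, and \eqref{eq:pattern} gives
\[
N_E\le2n\chi.
\]

Each connected component contributes at most one to $\chi$, with equality exactly when it is a tree as an undirected multigraph. Thus some component is a tree, and $N_E\le2n|J|\le T$. A directed walk in a tree repeats no vertex. The tree contains one of our walks, so $k_2-k_1+1\le N_E\le T$. It follows that $k_1>-T$ and $k_2<T$.

By maximality of the interval, the points $z_k^j$, $j\in J$, coincide at $k=k_1-1$ and at $k=k_2+1$. All the walks therefore have the same first vertex and the same last vertex. The multigraph is then connected, so it is a tree, and all the walks coincide. This contradicts the distinctness of the $z_0^j$ and proves (a).

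\emph{Step 4: noise.} If (b) fails, then for a sequence $\eta\to0$ there are $L+1$ explanations of one record whose values $z_0^j$ are more than $r$ apart. Pass to a subsequence on which the modes are constant and all $z^j_k$ converge. The limits are noise-free sequences that satisfy \eqref{eq:agree} and are distinct at time $0$. Steps 2 and 3 exclude this.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:nl}, a list of $L$ values suffices when $s_e<\frac L{L+1}(l-2\bar p)$. The fraction cannot be increased. If $s_e\ge\frac L{L+1}l$, the attacker can make $L+1$ disjoint groups of $l-s_e$ sensors follow any $L+1$ trajectories. We do not claim that the offset $2\bar p$ is optimal.
\end{remark}

\section{Illustrative Examples}
We first trace Algorithm~\ref{alg} by hand. Let $A=\operatorname{diag}(2,3)$, $\eta=0$ and $s=2$, with sensors $C_1=[1\ \ 0]$, $C_2=[0\ \ 1]$ and $C_3=C_4=[1\ \ 1]$. Then $\delta=3$ and $L(2)=3$. Suppose that the votes are as follows, where a dash marks a coordinate that the sensor does not observe:
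\[
\begin{array}{c|cccc}
\text{sensor}&1&2&3&4\\\hline
\text{first coordinate}&1&-&1&0\\
\text{second coordinate}&-&2&0&2
\end{array}
\]
The gap in the first coordinate replaces $\emptyset$ by $\{4\}$ and $\{1,3\}$. The gap in the second coordinate then replaces $\{4\}$ by $\{3,4\}$ and $\{2,4\}$. The weights evolve as $3\to2+1\to1+1+1$. The sets $\{1,3\}$, $\{3,4\}$ and $\{2,4\}$ give the initial states $(0,2)$, $(1,2)$ and $(1,0)$, respectively. All three are compatible with the data.

For a larger system, let $A$ be cyclic of any order, with $p=m=0$, $l=100$ and $\delta=90$. Unique estimation tolerates $44$ attacked sensors. With $s=80$, a mode-matched bank has $\binom{100}{80}>10^{20}$ observers. Algorithm~\ref{alg} uses $100$ observers and returns at most nine balls, and by Theorem~\ref{thm:exact} eight balls cannot always suffice.

Finally, let $A$ be cyclic of order $n>4$, with $l=100$, $p=4$ and any number of vulnerable actuators consistent with Assumption~\ref{as:2}. Suppose that $76$ channels are attacked in total. Corollary~\ref{cor}, applied with $L=4$ and $L=3$, shows that exactly four balls are needed for almost every $C$.

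\section{Conclusion}
When false modes cannot all be eliminated, the union returned by a multiple-model observer can often be replaced by a few small balls. We found their exact number for cyclic linear systems under sensor attacks and for controllable systems with one unknown input channel. For general linear plants with generic sensors, we found the best bound in terms of $l$, $p$, $g$ and $s$ under joint sensor and actuator attacks. A bound of the same form holds for generic nonlinear systems with feedthrough.

The polynomial-time observer covers only sensor attacks on cyclic linear systems. The other results bound the size of the estimate, not the cost of computing it. We also have not optimized the constants in the radii, which depend on the conditioning of the system.

\end{document}
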